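# Sharp Fuk–Nagaev inequalities for suprema of unbounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the right deviations from the mean of a supremum of sums of independent centered random variables, not necessarily identically distributed, whose upper envelopes have a weak moment of order $p>2$. Given bounds on this moment, on the weak variance and on the expected supremum, we compute the largest possible variance of the supremum. We then prove a Fuk–Nagaev inequality with this variance factor and explicit constants, which improves both terms of an inequality of Marchina (2021). For $u$ below a threshold depending only on $p$, we also determine the largest possible upper $u$-quantile, over all sample sizes, up to a relative error $4/\sqrt{\log(1/u)}$, uniformly in the three bounds.

**Keywords:** concentration inequalities, empirical processes, heavy tails, Conditional Value-at-Risk.

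**2020 Mathematics Subject Classification:** 60E15.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random families $X_k=(X_{k,t})_{t\in\mathcal T}$ of centered real variables, with $\mathcal T$ countable. Their laws may differ. Fix reals $(c_t)_{t\in\mathcal T}$, bounded from above, and set
$$S_t:=\sum_{k=1}^nX_{k,t},\qquad Z:=\sup_{t\in\mathcal T}(S_t+c_t),\qquad M_k:=\sup_{t\in\mathcal T}(X_{k,t})_+ .\tag{1.1}$$
We always suppose that $\mathbb E[M_k^2]<\infty$, and that $V$ and $m$ are finite numbers such that
$$\sup_{t}\operatorname{Var}(S_t)\le V,\qquad \mathbb E\big[\sup_t S_t\big]\le m .\tag{1.2}$$
Our main results also assume that, for some $p>2$ and $L>0$,
$$H(y):=\sum_{k=1}^n\mathbb P(M_k>y)\le (L/y)^p\quad\text{for all }y>0 .\tag{1.3}$$
We ask how large the upper quantiles of $Z-\mathbb E[Z]$ can be, given $V$, $m$ and $L$.

For summands bounded by $1$, the basic result is Talagrand's inequality [Tal96]. Bousquet [Bou03] put it in Bennett's form, with the variance factor $V+2m$, in the iid case. Klein and Rio [KR05] obtained the same factor, with a weaker rate function, for non-identical laws. For unbounded summands, Einmahl and Li [EL08], Adamczak [Ada08] and Lederer and van de Geer [LvdG14] control deviations above $(1+\varepsilon)\mathbb E[Z]$. The moment inequalities of Boucheron, Bousquet, Lugosi and Massart [BBLM05] are centered at $\mathbb E[Z]$, but lose a constant in the variance term.

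The closest result is due to Marchina [Mar21, Theorem 2.1]. Suppose that the $X_k$ are iid, let $\sigma^2:=\sup_t\mathbb E[X_{1,t}^2]$, and assume (1.3) for the two-sided envelopes $\sup_t|X_{k,t}|$. He proves that, with probability at least $1-u$, the deviation $Z-\mathbb E[Z]$ is at most
$$\sqrt{2n\log(1/u)}\,(\sigma+\sqrt{v_n})+3\mu_pL\,u^{-1/p},\qquad \mu_p:=2+\max(4/3,p/3),\tag{1.4}$$
and that the same expression bounds its Conditional Value-at-Risk. The corrective term $v_n$ is recalled in Section 1.3. This extends Rio's form [Rio17] of the Fuk–Nagaev inequality [FN71]. Rio's argument has since been refined for real sums by Basu and Kuchibhotla [BK25], and carried over to smooth Banach spaces, with the strong variance, by Mollenhauer and Fiedler [MF25].

Under (1.2) and (1.3) alone, we replace (1.4) by
$$\sqrt{2v\log(1/u)}+\kappa_pL\,u^{-1/p},$$
where $\kappa_p<\mu_p$, and $v\le n(\sigma^2+v_n)$ in Marchina's setting. The factor $v$ is at most an explicit function $v_*$ of $(p,V,m,L)$, which is exactly the supremum of $\operatorname{Var}(Z)$ under these hypotheses. Moreover, as $u\to0$, the largest possible upper $u$-quantile of $Z-\mathbb E[Z]$, over all $n$, is equivalent to
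$$\min\Big\{\max\Big(\sqrt{2v_*\log(1/u)},\ Lu^{-1/p}\Big),\ \sqrt{V/u}+m/u\Big\},$$
uniformly in $V,m,L>0$. Left deviations are not considered here.

### 1.1. Upper tail quantile and Conditional Value-at-Risk

For an integrable variable $Y$ and $u\in\,]0,1[$, let
$$Q_Y(u):=\inf\{y:\mathbb P(Y>y)\le u\},\qquad \widetilde Q_Y(u):=\frac1u\int_0^uQ_Y(s)\,ds .$$
The second quantity is the Conditional Value-at-Risk (CVaR). It dominates $Q_Y(u)$ and is subadditive in $Y$ [Pin14, Theorem 3.4]. **Throughout, $\ell$ stands for $\log(1/u)$.** Jensen's inequality gives, for $\lambda>0$ and $r\ge1$,
$$\widetilde Q_Y(u)\le\lambda^{-1}\big(\log\mathbb E[e^{\lambda Y}]+\ell\big),\qquad \widetilde Q_Y(u)\le u^{-1/r}\|Y_+\|_r .\tag{1.5}$$

### 1.2. Aim and organization of the paper

The proof of (1.4) splits $Z-\mathbb E[Z]$ into two martingales, so that their standard deviations add. Our aim is to remove this loss and to find the exact corrective term. The main step is a variance inequality for a convex function of a single random vector (Lemma 4.1). We pass to $n$ vectors by replacing the summands, one at a time, by dilated and shifted copies.

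This induction is in the spirit of the infimum-convolution arguments of Maurey [Mau91] and Samson [Sam07]. Averaging the maximizing index over one coordinate, in order to reach the weak variance, is an idea of Klein and Rio [KR05]. Truncation within the CVaR comes from Rio [Rio17]. Sorting outcomes by their number of large summands is classical for real sums [Nag79].

Section 2 states the upper bounds and Section 3 the matching lower bounds. The proofs are in Section 4, and the computations needed for Section 1.3 are in Appendix A.

### 1.3. About the variance factor

For $a>0$ and $\alpha\ge1$, put
$$\omega_a(y):=(y\wedge a)^2+2a(y-a)_+,\qquad \chi_{\alpha,a}(y):=\big(y^2-\alpha\,\omega_a(y)\big)_+ .\tag{1.6}$$
The function $\chi_{\alpha,a}$ vanishes on $]-\infty,a]$ and is convex on $[a,\infty[$, so it is nondecreasing. Our variance factor is
$$v:=\inf_{\alpha\ge1,\ a>0}\Big\{\alpha(V+2am)+\sum_{k=1}^n\mathbb E[\chi_{\alpha,a}(M_k)]\Big\}.\tag{1.7}$$
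The choice $\alpha=1$ gives the simpler bound
$$v\le V+2am+\sum_{k=1}^n\mathbb E[(M_k-a)_+^2]\quad\text{for every }a>0.\tag{1.8}$$

Let us compare $v$ with the factor in (1.4). In the iid case, let $\overline M:=\sup_t|X_{1,t}|$ and $E_k:=k^{-1}\mathbb E[\sup_t\sum_{j\le k}X_{j,t}]$. Let $\zeta_k:=2Q_{\overline M}(U)\mathbf 1_{U\le q_k}$, where $U$ is uniform on $[0,1]$ and $q_k$ is such that $\mathbb E[\zeta_k]=E_k$. Marchina's term is $v_n:=n^{-1}\sum_k\mathbb E[\zeta_k^2]$. With $V=n\sigma^2$ and $m=nE_n$, one has
$$v\le n(\sigma^2+v_n).\tag{1.9}$$

We now turn to power tails. For $V,m,L>0$, define
$$w:=L^{\frac p{p-1}}\big((p-1)m\big)^{\frac{p-2}{p-1}},\qquad
v_*:=\begin{cases}V+\dfrac{2w}{p-2}&\text{if }V\ge w,\\[2mm] \dfrac{pz}{p-2}&\text{if }V<w.\end{cases}\tag{1.10}$$
In the second case, $z$ is the solution in $]V,w[$ of
$$(w/z)^{\frac{p-1}{p-2}}+(p-1)\sqrt{V/z}=p .$$
It exists and is unique, since the left side is decreasing in $z$, above $p$ at $z=V$ and below $p$ at $z=w$. Let $\nu$ be the measure on $]0,\infty[$ with $\nu(]y,\infty[)=(L/y)^p$.

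**Lemma 1.1.** *Assume (1.3) and $V,m>0$. Then $v\le v_*$ and $v\le V+2w/(p-2)$. Moreover, there exist $a,\beta>0$ such that*
$$\int_\beta^\infty(y\wedge a)^2\,d\nu=V,\qquad\int_\beta^\infty(y-a)_+\,d\nu=m,\qquad\int_\beta^\infty y^2\,d\nu=v_* .\tag{1.11}$$

The identities (1.11) describe the extremal processes. Their jumps follow $\nu$ above $\beta$. The part of a jump below $a$ contributes to $V$, and the excess contributes to $m$.

## 2. Fuk–Nagaev and Rosenthal type inequalities

### 2.1. Fuk–Nagaev type inequalities

**Theorem 2.1.** *Let $Z$ be defined by (1.1), and assume (1.2) and (1.3) with $p>2$. Set*
$$\kappa_p:=2+\frac1{p-1}+\frac p{3e}.$$
*Then, for every $u\in\,]0,1[$,*
$$\widetilde Q_{Z-\mathbb E[Z]}(u)\le\sqrt{2v\ell}+\kappa_pL\,u^{-1/p}.\tag{a}$$
*Furthermore, there is $u_p\in\,]0,1[$, depending only on $p$, such that for every $u\le u_p$,*
$$Q_{Z-\mathbb E[Z]}(u)\le\Big(1+\frac2{\sqrt\ell}\Big)\max\Big(\sqrt{2v\ell},\ Lu^{-1/p}\Big).\tag{b}$$
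*In each case, $Z-\mathbb E[Z]$ exceeds the right side with probability at most $u$.*

*Remark 2.2.* One has $\kappa_p<\mu_p$ for all $p>2$. By (1.9), inequality (a) therefore implies (1.4), with $\sqrt{\sigma^2+v_n}$ in place of $\sigma+\sqrt{v_n}$ and a polynomial term more than three times smaller. For $p=4$, the constant $10$ becomes $2.83$. The negative parts of the $X_{k,t}$ need only two moments.

Theorem 2.1 is derived from the next statement, which does not require (1.3).

**Proposition 2.3.** *Assume (1.2). For all $b,\lambda>0$,*
$$\log\mathbb E\exp\Big(\lambda\Big(Z-\mathbb E[Z]-\sum_{k=1}^n(M_k-b)_+\Big)\Big)\le v\,\frac{e^{\lambda b}-1-\lambda b}{b^2}.\tag{a}$$
*Let $R:=\sqrt{2v\mathcal E}+b\mathcal E/3$, where $\mathcal E$ is a standard exponential variable. Then, for every real $s$,*
$$\mathbb P(Z-\mathbb E[Z]>s)\le\mathbb P(R>s)+\mathbb E\big[H\big(b\vee(s-R)\big)\big]+\tfrac12H(b)^2 .\tag{b}$$

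### 2.2. Variance and weak Rosenthal type inequalities

**Proposition 2.4.** *Under (1.2), $\operatorname{Var}(Z)\le v$. If (1.3) also holds, then*
$$\sup_{0<u<1}u^{1/p}\,\widetilde Q_{Z-\mathbb E[Z]}(u)\le\sqrt{pv/e}+\kappa_pL .$$

### 2.3. Application to iid samples with power-type tail

Suppose that the $X_k$ are iid, with $0<\sigma<\infty$ and $\mathbb P(M_1>y)\le(\Lambda/y)^p$. Suppose also that $\mathbb E[\sup_tS_t]\le K\sqrt n$, as is the case under a finite uniform entropy integral [Mar21, Section 2.3]. We may take $V=n\sigma^2$, $m=K\sqrt n$ and $L=n^{1/p}\Lambda$. Lemma 1.1 gives
$$\sqrt v\le\sigma\sqrt n+\frac{\Lambda^{\frac p{p-1}}((p-1)K)^{\frac{p-2}{p-1}}}{(p-2)\sigma}\;n^{\frac1{2(p-1)}} .$$
Now $1/(2(p-1))<1/p$ and $\sqrt{2\ell}\le\sqrt{p/e}\,u^{-1/p}$. Hence, for fixed $p,\sigma,\Lambda,K$, as $n\to\infty$ and uniformly in $u$,
$$\widetilde Q_{Z-\mathbb E[Z]}(u)\le\sigma\sqrt{2n\ell}+\big(\kappa_p\Lambda+o(1)\big)(n/u)^{1/p}.$$
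The correction is thus negligible compared with the polynomial term. In (1.4), the estimate [Mar21, (2.5)] leaves a correction of order $n^{p/(4(p-1))}\sqrt\ell$, whose exponent exceeds $1/p$ for every $p>2$.

## 3. Matching lower bounds

Fix $p>2$ and $V,m,L>0$. Let $\mathcal C$ be the set of all variables $Z$ of the form (1.1), for any $n$, $\mathcal T$ and $c$, which satisfy (1.2) and (1.3). Put
$$\Psi(u):=\max\Big(\sqrt{2v_*\log(1/u)},\ Lu^{-1/p}\Big),\qquad\Theta(u):=\sqrt{V/u}+m/u .$$

**Theorem 3.1.** *One has*
$$\sup_{Z\in\mathcal C}\operatorname{Var}(Z)=v_* .\tag{a}$$
*There is $u_p\in\,]0,1[$, depending only on $p$, such that for every $u\le u_p$,*
$$1-\frac4{\sqrt\ell}\ \le\ \frac{\sup_{Z\in\mathcal C}Q_{Z-\mathbb E[Z]}(u)}{\min(\Psi(u),\Theta(u))}\ \le\ 1+\frac2{\sqrt\ell}.\tag{b}$$
*If in addition $V\ge L^2$, then for every $u\le u_p$,*
$$1-\frac4{\sqrt\ell}\ \le\ \frac{\sup_{Z\in\mathcal C}\widetilde Q_{Z-\mathbb E[Z]}(u)}{u^{-1}\int_0^u\Psi(s)\,ds}\ \le\ 1+\frac2{\sqrt\ell}.\tag{c}$$
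*The three statements remain true if $\mathcal C$ is restricted to iid families with $c=0$ whose two-sided envelopes satisfy (1.3).*

*Remark 3.2.* For any fixed ratio $V/w$, the factor $v_*$ cannot be lowered to $(1-\varepsilon)v_*$ in an inequality such as Theorem 2.1(a), whatever constant replaces $\kappa_p$. To see this, fix a small $u$ in (b) and let $L\to0$ with $V$ and $w$ fixed. The condition $V\ge L^2$ holds for large $n$ in the setting of Section 2.3. We do not claim that $\kappa_p$ is optimal, and we do not compute $u_p$.

## 4. Proofs

### 4.1. Preliminaries

For Proposition 2.3(a), the variance bound and inequality (4.7) below, we may suppose that $\mathcal T$ is finite. Indeed, exhaust $\mathcal T$ by finite sets, keeping the original $M_k$, $V$ and $m$ as upper bounds. The corresponding suprema increase to $Z$, almost surely and in $\mathbb L^1$. One concludes by Fatou's lemma or by the $\mathbb L^1$-continuity of the CVaR.

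**Lemma 4.1.** *Let $\mathcal T$ be finite and let $X$ be a centered, square integrable random vector in $\mathbb R^{\mathcal T}$. Put $\gamma:=(\mathbb E[X_t^2])_t$, and let $M\ge\max_tX_t$ be a random variable. Let $\Phi$ be a convex function on $\mathbb R^{\mathcal T}$ with a Borel subgradient $\pi$ whose values are probability vectors. Set $\Delta(x):=\Phi(x)-\mathbb E[\Phi(X)]$. Then $\Delta(X)\le M$ and, for all $\alpha\ge1$ and $a>0$,*
$$\mathbb E[\Delta(X)^2]\le\alpha\Gamma+\mathbb E[\chi_{\alpha,a}(M)],\qquad\text{where }\ \Gamma:=\mathbb E\langle\pi(X),\gamma+2aX\rangle .$$

*Proof.* We write $\mathbb E[g]$ for $\mathbb E[g(X)]$, and $X'$ is an independent copy of $X$. Since $\Phi$ is Lipschitz, all the functions below are square integrable.

*Step 1: a nonnegative kernel.* Define
$$D(x,x'):=\Phi(x)-\Phi(x')-\langle\pi(x'),x-x'\rangle\ge0,\qquad\rho(x'):=\mathbb E[D(X,x')]\ge0 .$$
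As $X$ is centered,
$$\Delta(x)+\rho(x)=\langle\pi(x),x\rangle\le\max_tx_t .\tag{4.1}$$
This proves that $\Delta(X)\le M$, and also that $\mathbb E[\rho]=\mathbb E\langle\pi(X),X\rangle$. For a function $g\ge0$, put
$$J(g):=\operatorname{Var}\big(\Delta(X)-g(X)\big)+2a\,\mathbb E[g].$$
For fixed $x'$, the function $\Delta-D(\cdot,x')$ differs from $\langle\pi(x'),\cdot\rangle$ by a constant. By Jensen's inequality, its variance is at most $\langle\pi(x'),\gamma\rangle$. Therefore
$$\mathbb E\big[J(D(\cdot,X'))\big]\le\Gamma .\tag{4.2}$$

*Step 2: the minimum of $J$.* The continuous function $s\mapsto\mathbb E[(\Delta+s-a)_+]-s$ is nonnegative at $0$ and tends to $-a$ at $+\infty$. Let $\rho_0\ge0$ be one of its zeros, and set $h:=\Delta+\rho_0$ and $g_0:=(h-a)_+$. Then $\mathbb E[g_0]=\rho_0$, and $\Delta-g_0+\rho_0=h\wedge a$ is centered. For any $g\ge0$,
$$\operatorname{Var}(\Delta-g)-\operatorname{Var}(\Delta-g_0)\ge2\,\mathbb E[(h\wedge a)(g_0-g)]\ge2a\,\mathbb E[g_0-g],$$
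because $(h\wedge a)g_0=ag_0$ and $(h\wedge a)g\le ag$. Thus $J(g)\ge J(g_0)$, and (4.2) gives
$$\Gamma\ge J(g_0)=\mathbb E[\omega_a(h)].\tag{4.3}$$

Let $K(x,x'):=D(x,x')$ if $\rho(x')\le\rho_0$, and $K(x,x'):=g_0(x)$ otherwise. This kernel is nonnegative, and it satisfies (4.2) because $g_0$ minimizes $J$. Its two partial means are
$$r(x):=\mathbb E[K(x,X')]\ge0,\qquad\bar\rho(x'):=\mathbb E[K(X,x')]=\rho(x')\wedge\rho_0 .$$
Expanding $J$, we obtain
$$\Gamma\ge\mathbb E\big[\Delta^2-2\Delta r-\bar\rho^{\,2}+2ar\big]+\mathbb E[K(X,X')^2].\tag{4.4}$$

*Step 3: antisymmetrization.* Let $G(x,x'):=K(x,x')-K(x',x)$ and $f:=r-\bar\rho$. Then $\mathbb E[f]=0$, $\mathbb E[G(x,X')]=f(x)$ and $\mathbb E[G(X,x')]=-f(x')$. Consequently,
$$0\le\mathbb E\big[(G(X,X')-f(X)+f(X'))^2\big]=\mathbb E[G(X,X')^2]-2\,\mathbb E[f^2].$$
Since $K\ge0$, we also have $G(x,x')^2\le K(x,x')^2+K(x',x)^2$. Hence $\mathbb E[K(X,X')^2]\ge\mathbb E[(r-\bar\rho)^2]$. Insert this in (4.4) and put $W:=\Delta+\bar\rho$. As $r\ge0$, we get
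$$\mathbb E[\Delta^2]\le\Gamma+\mathbb E\big[2r(W-a)-r^2\big]\le\Gamma+\mathbb E[(W-a)_+^2].\tag{4.5}$$

*Step 4: conclusion.* We have $W\le h$, and $\omega_a$ is nonnegative on $\mathbb R$ and increasing on $[a,\infty[$. So (4.3) implies
$$0\le(\alpha-1)\big(\Gamma-\mathbb E[\omega_a(W)\mathbf 1_{W>a}]\big).$$
Add this to (4.5), and note that $(W-a)_+^2=(W^2-\omega_a(W))\mathbf 1_{W>a}$. This yields $\mathbb E[\Delta^2]\le\alpha\Gamma+\mathbb E[\chi_{\alpha,a}(W)]$. Finally, $W(X)\le M$ by (4.1), and $\chi_{\alpha,a}$ is nondecreasing. ∎

### 4.2. Proofs of Section 2

*Proof of Proposition 2.3(a).* Fix $\alpha\ge1$ and $a>0$. Set
$$\theta:=\frac{e^{\lambda b}-1-\lambda b}{b^2},\qquad\delta:=\frac{\alpha\theta}\lambda,\qquad\gamma_k:=(\mathbb E[X_{k,t}^2])_t,\qquad\widehat X_k:=X_k+\delta(\gamma_k+2aX_k).$$
For $y\in\mathbb R^{\mathcal T}$ and $0\le k\le n$, define
$$F_k(y):=\mathbb E\max_t\Big(c_t+y_t+\sum_{j>k}\widehat X_{j,t}\Big).$$
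The function $F_k$ is convex, and the law of the first maximizing index is a Borel subgradient.

Fix $k\ge1$ and $y$, and apply Lemma 4.1 to $X=X_k$, $M=M_k$ and $\Phi=F_k(y+\cdot)$. The subgradient inequality gives
$$F_{k-1}(y)=\mathbb E[\Phi(\widehat X_k)]\ge\mathbb E[\Phi(X_k)]+\delta\Gamma .$$
Write $\Delta$ for $\Delta(X_k)$. Since $\Delta\le M_k$, we have $\Delta-(M_k-b)_+\le\Delta\wedge b$. The variable $\Delta\wedge b$ has a nonpositive mean, and its square is at most $\Delta^2$. Also $e^{\lambda s}\le1+\lambda s+\theta s^2$ for $s\le b$. It follows that
$$\begin{aligned}\log\mathbb E\,e^{\lambda(F_k(y+X_k)-(M_k-b)_+)}&\le\lambda\,\mathbb E[\Phi(X_k)]+\theta\,\mathbb E[\Delta^2]\\&\le\lambda\,\mathbb E[\Phi(X_k)]+\lambda\delta\Gamma+\theta\,\mathbb E[\chi_{\alpha,a}(M_k)]\\&\le\lambda F_{k-1}(y)+\theta\,\mathbb E[\chi_{\alpha,a}(M_k)].\end{aligned}$$
Use this conditionally on $X_1,\dots,X_{k-1}$, with $y=X_1+\dots+X_{k-1}$, for $k=n,\dots,1$ in turn. As $Z=F_n(X_1+\dots+X_n)$,
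$$\log\mathbb E\,e^{\lambda(Z-\sum_k(M_k-b)_+)}\le\lambda F_0(0)+\theta\sum_k\mathbb E[\chi_{\alpha,a}(M_k)].$$
Finally,
$$F_0(0)=\mathbb E\max_t\big(c_t+S_t+\delta\operatorname{Var}(S_t)+2a\delta S_t\big)\le\mathbb E[Z]+\delta(V+2am).$$
Since $\lambda\delta=\alpha\theta$, taking the infimum over $\alpha$ and $a$ proves (a). ∎

*Proof of Proposition 2.3(b).* Let $T:=Z-\mathbb E[Z]-\sum_k(M_k-b)_+$. For $\lambda<3/b$, one has $\theta\le\lambda^2/(2(1-\lambda b/3))$. Optimizing the first bound in (1.5) gives
$$\widetilde Q_T(u)\le\sqrt{2v\ell}+b\ell/3 .\tag{4.6}$$
The right side equals $Q_R(u)$, so $T$ is stochastically dominated by $R$.

Let $Z^{(k)}$ and $T^{(k)}$ be defined like $Z$ and $T$, with $X_k$ and $M_k$ replaced by $0$. By Jensen's inequality, (1.2) still holds for this family, and $\mathbb E[Z^{(k)}]\le\mathbb E[Z]$. Its variance factor is at most $v$. Hence $T^{(k)}$ is also dominated by $R$, and it is independent of $M_k$.

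Let $N$ be the number of indices $k$ such that $M_k>b$. If $N=0$, then $Z-\mathbb E[Z]=T$, which accounts for the first term of (b). If $N=1$ and $M_k>b$, then $Z-\mathbb E[Z]\le T^{(k)}+M_k$. Taking $R$ independent of the sample, we deduce that
$$\mathbb P(Z-\mathbb E[Z]>s,\ N=1)\le\sum_k\mathbb P\big(M_k>b\vee(s-R)\big),$$
which is the second term. Lastly, $\mathbb P(N\ge2)\le H(b)^2/2$. ∎

*Proof of Theorem 2.1(a).* By homogeneity, assume that $L=1$. Take $b=1$ and $Y_k:=(M_k-1)_+$, so that $\sum_k\mathbb P(Y_k>y)\le(1+y)^{-p}$ for $y\ge0$. With $s:=u^{-1/p}-1$, write
$$Z-\mathbb E[Z]=T+T'+T'',\qquad T':=\sum_k(Y_k\wedge s),\qquad T'':=\sum_k(Y_k-s)_+ .$$
Let $\lambda:=\ell/s=p\log(1+s)/s$. By concavity of the logarithm, $e^{\lambda y}\le(1+y)^p$ on $[0,s]$. Therefore
$$\log\mathbb E[e^{\lambda T'}]\le\sum_k\mathbb E\big[e^{\lambda(Y_k\wedge s)}-1\big]\le\int_0^s\lambda e^{\lambda y}(1+y)^{-p}\,dy\le\ell ,$$
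and (1.5) gives $\widetilde Q_{T'}(u)\le2s\le2u^{-1/p}$. Next,
$$\widetilde Q_{T''}(u)\le\frac{\mathbb E[T'']}u\le\frac1u\int_s^\infty(1+y)^{-p}\,dy=\frac{u^{-1/p}}{p-1}.$$
Add these two bounds to (4.6), and use $\ell\le(p/e)u^{-1/p}$. ∎

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ and are uniform in everything except $p$.

*Proof of Theorem 2.1(b).* By homogeneity, assume that the maximum in (b) equals $1$. Then $2v\le1/\ell$ and $H(y)\le uy^{-p}$. We apply Proposition 2.3(b) with $b=\ell^{-3/2}$ and $s=1+2\ell^{-1/2}$. Here
$$R\le\sqrt{\mathcal E/\ell}+\mathcal E/(3\ell^{3/2}).$$
For $\ell\ge3$, this gives $\mathbb E[R]\le\ell^{-1/2}$, $\mathbb E[R^2]=O(1/\ell)$, and
$$\mathbb P(R>s)\le\mathbb P(\mathcal E>\ell+2\sqrt\ell)=ue^{-2\sqrt\ell},\qquad\mathbb P(R>1/2)\le\mathbb P(\mathcal E>\ell/9)=e^{-\ell/9}.$$
On $\{R\le1/2\}$, for a constant $C_p$,
$$H\big(b\vee(s-R)\big)\le us^{-p}(1-R)^{-p}\le us^{-p}(1+pR+C_pR^2).$$
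On the complement we use $H(b)\le u\ell^{3p/2}$. Altogether,
$$\frac{\mathbb P(Z-\mathbb E[Z]>s)}u\le e^{-2\sqrt\ell}+s^{-p}\Big(1+\frac p{\sqrt\ell}+O(1/\ell)\Big)+\ell^{3p/2}e^{-\ell/9}+\ell^{3p}e^{-\ell}.$$
The right side is $1-p\ell^{-1/2}+O(1/\ell)$, which is below $1$ for large $\ell$. ∎

*Proof of Proposition 2.4.* Let $\tau$ be the first index at which $S_t+c_t$ is maximal. Apply Lemma 4.1 to $Z$ as a function of $X_k$, the other summands being fixed, with the point mass at $\tau$ as subgradient. The Efron–Stein inequality gives
$$\operatorname{Var}(Z)\le\alpha\,\mathbb E\sum_k(\gamma_{k,\tau}+2aX_{k,\tau})+\sum_k\mathbb E[\chi_{\alpha,a}(M_k)].$$
The first term is at most $\alpha(V+2am)$, whence $\operatorname{Var}(Z)\le v$. The second claim follows from Theorem 2.1(a) and $\sup_uu^{1/p}\sqrt{2\ell}=\sqrt{p/e}$. ∎

### 4.3. Proofs of Section 3

For a finite measure $\mu$ on $]0,\infty[$ with a second moment, let $\Pi_\mu$ be the centered compound Poisson variable with Lévy measure $\mu$. The following construction refines [Mar21, Example 1.5]; see also [BLM13, Exercise 11.1].

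**Lemma 4.2.** *Let $\mu\ne0$ be a finite measure with $\mu(]y,\infty[)\le(L/y)^p$ for all $y>0$. Suppose that $\int(y\wedge a)^2d\mu\le V$ and $\int(y-a)_+d\mu\le m$ for some $a>0$. Then, for all large $n$, there is $Z_n$ in the restricted class of Theorem 3.1 such that $Z_n-\mathbb E[Z_n]\to\Pi_\mu$ in law. The variances and the CVaRs also converge.*

*Proof.* Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Let $Y_k$ be the same function of $U_k$ for each $k$, with law $\mu/n$ on $]0,\infty[$ and the remaining mass at $0$. Choose $\varepsilon>0$ such that
$$\mathbb E[Y_1^2\mathbf 1_{U_1\in I}]\le(\mathbb E[Y_1\wedge a])^2$$
for all Borel sets $I$ of length at most $\varepsilon$. Let $\mathcal T$ consist of the finite unions $I$ of closed intervals with rational endpoints and total length at most $\varepsilon$. Define
$$f_{k,I}:=Y_k\wedge a+(Y_k-a)_+\mathbf 1_{U_k\in I},\qquad X_{k,I}:=f_{k,I}-\mathbb E[f_{k,I}].$$
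By the choice of $\varepsilon$, $\operatorname{Var}(f_{k,I})\le\mathbb E[(Y_1\wedge a)^2]\le V/n$.

Put $d:=\int y\,d\mu$. Since $0\le f_{k,I}\le Y_k$, we have $|X_{k,I}|\le\max(Y_k,d/n)$. The two-sided envelopes thus satisfy (1.3) for $y\ge d/n$. They satisfy it for $y<d/n$ as soon as $n\le(Ln/d)^p$.

The points $U_1,\dots,U_n$ can be covered by elements of $\mathcal T$ of arbitrarily small length. Hence
$$Z_n:=\sup_{I\in\mathcal T}\sum_kX_{k,I}=\sum_kY_k-n\,\mathbb E[Y_1\wedge a].$$
It follows that $\mathbb E[Z_n]=\int(y-a)_+d\mu\le m$ and $Z_n-\mathbb E[Z_n]=\sum_kY_k-d$. This variable converges in law to $\Pi_\mu$ by the Poisson limit theorem, and its variance is $\int y^2d\mu-d^2/n$. The quantile functions converge almost everywhere and are bounded in $\mathbb L^2(0,1)$. They therefore converge in $\mathbb L^1(0,1)$, and so the CVaRs converge. ∎

In particular, if $\mathbb P(\Pi_\mu>s)>u$, then $Q_{Z_n-\mathbb E[Z_n]}(u)>s$ for large $n$.

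By (1.11), Lemma 4.2 applies to the restriction of $\nu$ to $]\beta,\infty[$. Let $\Pi_*$ be the corresponding variable, whose variance is $v_*$. Write $A:=\sqrt{2v_*\ell}$ and $B:=Lu^{-1/p}$.

**Lemma 4.3.** *For $\ell$ large enough, depending only on $p$, if $A\ge B$ or $V\ge L^2$, then*
$$\mathbb P\big(\Pi_*>(1-4/\sqrt\ell)\,\Psi(u)\big)>u .$$

*Proof.* *Case $A\ge B$.* Normalize $v_*=1$, so that $L^p\le(2\ell)^{p/2}e^{-\ell}$. With $b:=\ell^{-2}$, we have $\int_b^\infty(y+y^2)\,d\nu=O(e^{-\ell/2})$. Let $\Pi'$ be the centered sum of the jumps of $\Pi_*$ of size at most $b$. Then $\Pi_*\ge\Pi'-o(1)$ and $\operatorname{Var}(\Pi')=1-O(e^{-\ell/2})$.

Let $\psi$ be the log-Laplace transform of $\Pi'$, and let $\lambda:=\sqrt{2\ell}-2$. On $[0,\lambda]$ one has $\operatorname{Var}(\Pi')\le\psi''\le e^{\lambda b}$, so $\psi''=1+O(\ell^{-3/2})$. Therefore
$$\psi'(\lambda)=\lambda+o(1),\qquad\lambda\psi'(\lambda)-\psi(\lambda)=\lambda^2/2+o(1).$$
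Under the probability with density $e^{\lambda\Pi'-\psi(\lambda)}$, the variable $\Pi'$ has mean $\psi'(\lambda)$ and variance at most $2$. By Chebyshev's inequality, it then lies in $]\psi'(\lambda)-2,\psi'(\lambda)+2[$ with probability at least $1/2$. Returning to $\mathbb P$,
$$\mathbb P\big(\Pi'>\psi'(\lambda)-2\big)\ge\tfrac12e^{\psi(\lambda)-\lambda\psi'(\lambda)-2\lambda}=\tfrac12e^{2+o(1)}u>u .$$
Hence $\mathbb P(\Pi_*>\sqrt{2\ell}-5)>u$. This suffices, since $\sqrt{2\ell}-5\ge(1-4/\sqrt\ell)\sqrt{2\ell}$.

*Case $A<B$ and $V\ge L^2$.* Normalize $B=1$, so that $L^p=u$ and $v_*<1/(2\ell)$. By (1.11),
$$\frac p{p-2}L^p\beta^{2-p}=v_*\ge V\ge L^2,$$
so $\beta=O(L)=o(1)$. Thus $s:=1-2\ell^{-1/2}$ exceeds $\beta$ for large $\ell$.

Let now $\Pi'$ be the centered sum of the jumps of size at most $s$, and put $\xi:=(\int_s^\infty y\,d\nu-\Pi')_+$. For large $\ell$, $\mathbb E[\xi]\le O(u)+\sqrt{v_*}\le\ell^{-1/2}$. If exactly one jump exceeds $s$, and this jump exceeds $s+\xi$, then $\Pi_*>s$. By independence and Jensen's inequality,
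$$\mathbb P(\Pi_*>s)\ge e^{-us^{-p}}u\,\mathbb E[(s+\xi)^{-p}]\ge(1-O(u))\,(1-\ell^{-1/2})^{-p}\,u>u$$
for large $\ell$. ∎

*Proof of Theorem 3.1.* The upper bound in (a) follows from Proposition 2.4 and Lemma 1.1. The lower bound follows from Lemma 4.2 applied to $\Pi_*$.

For the upper bound in (b), we combine Theorem 2.1(b) and $v\le v_*$ with the inequality
$$\widetilde Q_{Z-\mathbb E[Z]}(u)\le\Theta(u).\tag{4.7}$$
To prove (4.7), let $t_0$ maximize $c_t$ and put $Y:=Z-c_{t_0}-S_{t_0}$. Then $Y\ge0$, $\mathbb E[Y]\le m$ and $Z-\mathbb E[Z]\le S_{t_0}+Y$. It remains to use subadditivity and (1.5), with $r=2$ for $S_{t_0}$ and $r=1$ for $Y$.

If $A\ge B$, the lower bound in (b) follows from Lemmas 4.2 and 4.3. Suppose that $A<B$, and set
$$\eta:=1+\ell^{-1/2},\qquad q:=\eta u,\qquad y_0:=\min(B,\Theta(u))/\eta .$$
Then $q\le(L/y_0)^p$ and $y_0\le\sqrt{V/q}+m/q$. So Lemma 4.2 applies to the measure $\mu$ with mass $q$ at $y_0$, with $a=\sqrt{V/q}$. We have $\Pi_\mu\ge y_0(1-q)$ with probability $1-e^{-q}$. For large $\ell$, this probability exceeds $u$, and $(1-q)/\eta>1-4/\sqrt\ell$. This completes the proof of (b).

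Finally, let $V\ge L^2$ and $u\le u_p$. For all $s\le u$ and $Z\in\mathcal C$, Theorem 2.1(b) and Lemma 4.3 give
$$Q_{Z-\mathbb E[Z]}(s)\le(1+2/\sqrt\ell)\,\Psi(s),\qquad Q_{\Pi_*}(s)\ge(1-4/\sqrt\ell)\,\Psi(s).$$
Integrating over $]0,u]$ and applying Lemma 4.2 proves (c). ∎

## Appendix A. Additional proofs

*Proof of Inequality (1.9).* Averaging over the subsets of size $k$ of the sample shows that $E_n\le E_k$ for $k\le n$. If $E_n=0$, let $a\to\infty$ in (1.8). Otherwise, fix $k$ and put $a:=Q_{\overline M}(q_k)$. It is positive and finite, because $0<\mathbb E[\zeta_k]\le\mathbb E[\overline M]$. The variable $\eta:=Q_{\overline M}(U)$ is at least $a$ on $\{U\le q_k\}$ and at most $a$ elsewhere. Hence, by (1.8),
$$\frac vn-\sigma^2\le2aE_k+\mathbb E[(\eta-a)_+^2]=\mathbb E\big[(\eta+a)^2\mathbf 1_{U\le q_k}\big]\le\mathbb E[\zeta_k^2].$$
Averaging over $k$ gives (1.9). ∎

*Proof of Lemma 1.1.* Define $a_0$ by $L^pa_0^{1-p}=(p-1)m$. Then $w=L^pa_0^{2-p}$, and
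$$\int(y-a_0)_+\,d\nu=m,\qquad2a_0m+\int(y-a_0)_+^2\,d\nu=\int(y^2-a_0^2)_+\,d\nu=\frac{2w}{p-2}.$$
By (1.3) and monotonicity, $\sum_k\mathbb E[\chi_{\alpha,a}(M_k)]\le\int\chi_{\alpha,a}\,d\nu$. The choice $\alpha=1$, $a=a_0$ thus gives $v\le V+2w/(p-2)$.

Define $\beta$ by $\frac p{p-2}L^p\beta^{2-p}=v_*$, which is the third identity of (1.11). If $V\ge w$, then $\beta\le a_0$, and the first two identities hold with $a=a_0$ by the display above.

If $V<w$, then $z=L^p\beta^{2-p}$ and $w/z=(\beta/a_0)^{p-2}$. Take $a:=\beta\sqrt{V/z}<\beta$. The first integral in (1.11) equals $a^2z/\beta^2=V$. By the equation defining $z$, the second equals
$$\frac z\beta\Big(\frac p{p-1}-\sqrt{V/z}\Big)=\frac z{(p-1)\beta}\Big(\frac wz\Big)^{\frac{p-1}{p-2}}=\frac{L^pa_0^{1-p}}{p-1}=m .$$

In both cases, let $\alpha:=\beta^2/\omega_a(\beta)\ge1$. The ratio $y^2/\omega_a(y)$ is nondecreasing on $]0,\infty[$, so $\chi_{\alpha,a}(y)=(y^2-\alpha\omega_a(y))\mathbf 1_{y>\beta}$ there. By (1.11), $\int\chi_{\alpha,a}\,d\nu=v_*-\alpha(V+2am)$. Inserting this in (1.7) gives $v\le v_*$. ∎
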